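# WHAT SHAPE CAN BUY: LIMITS OF LIST RECOVERY FOR SCORE VECTORS FROM ARBITRARILY DEPENDENT VIEWS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Calibrated test-time defenses estimate a model's pre-attack output from $K$ transformed views. Each view has a known shift distribution, but the dependence between views is unknown. We study the limits of this approach when the output has $p$ coordinates, the attack moves the views by $\tau$ on average, and the defense may return $\ell$ candidates.

First, for arbitrary shift laws with bounded second moments in independent random orientations, we identify the limiting minimax error at every fixed small $\tau>0$. It is the largest mean scale of a shared Gaussian shift that the laws can conceal within the attack budget. The limit requires large $K$ and $\ell$, with thresholds independent of $p$, and $p\gg\log\ell$.

Second, for shift laws whose log-densities have Hessians bounded by $L$, and for $\ell\le2^p$, the best error attainable by any bank is
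$$L^{-1/2}\min\{K,\ell,p\}^{-1/4}+(\tau/L)^{1/3}+\tau,$$
up to logarithmic factors. A single estimate therefore never beats order $L^{-1/2}$, while a short list can. For Gaussian shifts in this class, even $2^p$ candidates cannot. The lower bound uses a new coupling that hides a prescribed Gaussian point cloud inside every such smooth law, in every dimension.

## 1 INTRODUCTION

A frozen model can be defended by evaluating it on several transformations of a suspect input. TransDiff (Anonymous, 2027) does this for image-quality metrics. It records how each transformation shifts the score on clean images and returns the score that agrees best with these distributions. All views come from one image, so nothing is assumed about their dependence.

That work gives a sufficient condition for its own rule to succeed, and observes that a Gaussian shift shared by all views cannot be removed. Its experiments then examine distribution shape, attack strength, and the number of views. What the best possible rule can achieve along these three axes is left open. So is the status of the shared Gaussian shift, which could be one obstruction among many or the only one.

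We study these questions for outputs in $\mathbb R^p$, such as a panel of metrics, a logit vector, or a feature vector. Agreement objectives can have several peaks, so we let the defense report a list of candidates. The original problem has one coordinate and one candidate.

Our starting point is that a high-dimensional shift which no short list can locate looks Gaussian to a randomly oriented view. Non-Gaussian shape can rule out such shifts. If the shift laws are smooth, however, shape cannot rule out a shift drawn from a few well-separated points. Shape then reduces the ambiguity to a short list without resolving it.

Our contributions are:

- We determine the limiting minimax error, with its exact constant, for arbitrary shift laws with bounded second moments in random orientation (Theorem 1). For rotated product laws and vanishing attacks, it is the standard deviation of the largest Gaussian convolution factor of the coordinate law (Corollary 1).
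- For smooth shift laws and lists of size at most $2^p$, we determine the optimal dependence on views, list size, dimension, and attack strength up to logarithms (Theorem 3). The lower bound holds for every smooth bank, and one log-concave bank nearly attains it.
- We prove a dimension-free coupling theorem: for every smooth law $P$ there are $N$ independent Gaussian vectors $Z_j$, with variance of order $1/(L\sqrt N)$, and one vector $B$ such that every $B+Z_j$ has law $P$ (Theorem 2).

## 2 RELATED WORK

**Fusion under unknown dependence** Interval fusion (Marzullo, 1990) and covariance intersection (Julier & Uhlmann, 1997; Reinhardt et al., 2015) use supports or second moments. De Oliveira et al. (2026) use full marginal laws and characterize correlation-robust decisions with finitely many states and actions. Our results concern full marginal laws with a continuous target, and give limits and rates that do not deteriorate with its dimension.

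**Robust estimation and lists** Chao & Dobriban (2023) study Wasserstein perturbations of independent samples. Fourier decay of the noise governs estimation under mean-shift contamination (Kotekal & Gao, 2024; Diakonikolas et al., 2026), again with independent noise. Our Fourier agreement is in the same spirit. Returning a list and resolving it with a little trusted data follows Charikar et al. (2017). Our bound on list size adapts the symmetrization argument of Wootters (2013) for random linear codes.

**Gaussian couplings** Stochastic localization is due to Eldan (2013), and Alberts et al. (2025) study coupled localization processes. Song (2026) writes centered Lipschitz images of a Gaussian as scaled sums of two Gaussians by splitting martingale increments, and credits related arguments to Eldan (2016). Hua et al. (2026) write any vector dominated by a standard Gaussian in convex order as a sum of three. We borrow the splitting of increments but use it in the opposite direction: many copies of a general law are coupled so that their differences are exactly Gaussian.

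**Other tools** Near-Gaussianity of random projections is classical (Diaconis & Freedman, 1984). Our comparison of two diffusions resembles the analysis of Langevin discretization by Dalalyan (2017).

## 3 METHOD

### 3.1 RECOVERING A SCORE VECTOR

Write $|x|$ for the Euclidean norm on $\mathbb R^p$ and $\|x\|=|x|/\sqrt p$. Distances, Lipschitz constants, and the 1-Wasserstein distance $\mathsf W$ refer to $\|\cdot\|$ unless stated otherwise. Write $\operatorname{avg}_\phi=K^{-1}\sum_{\phi=1}^K$. Throughout, $G\sim\mathcal N(0,I_p)$, and $c,C>0$ are universal constants.

A *bank* is a tuple $\mathbf P=(P_1,\dots,P_K)$ of known laws on $\mathbb R^p$. The defense observes
$$a_\phi=y+\Delta_\phi+t_\phi,\qquad \phi=1,\dots,K,\tag{1}$$
where $y$ is the pre-attack output, $\Delta_\phi$ is the clean shift, and $t_\phi$ is the attack shift. A *scenario* with budget $\tau$ is any joint law of these shifts with
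$$\Delta_\phi\sim P_\phi\ \text{ for all }\phi,\qquad \operatorname{avg}_\phi\mathbb E\|t_\phi\|\le\tau .\tag{2}$$
For $p=1$ this is the observation model of TransDiff, with exact calibration, uniform weights, and the attack size averaged over images.

### 3.2 LISTS AND RISK

A rule maps $a=(a_\phi)$ to a list $\mathcal L(a)$ of at most $\ell$ points. The minimax error is
$$R_\ell(\mathbf P,\tau)=\inf_{\mathcal L}\ \sup_{y,\ \text{scenario}}\ \mathbb E\operatorname{dist}(y,\mathcal L(a)).\tag{3}$$
Our upper bounds also hold when $y$ is random and depends on the shifts.

### 3.3 CONSENSUS RULES

Both of our rules compare candidates $v$ through objectives of the form $\operatorname{avg}_\phi u_\phi(a_\phi-v)$, as TransDiff does. In the first, $u_\phi$ is a transport potential that separates $P_\phi$ from Gaussian-smoothed laws. In the second, it is an average of cosines at frequencies where $P_\phi$ has a large Fourier coefficient. Each rule returns a cover of the well-supported candidates, together with $\bar a=\operatorname{avg}_\phi a_\phi$.

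## 4 WHAT LIMITS RECOVERY

### 4.1 THE IRREDUCIBLE ERROR

Define the *concealed Gaussian scale*
$$\Gamma(\tau)=\sup\Big\{\mathbb E\Sigma:\ \operatorname{avg}_\phi\mathsf W\big(P_\phi,\operatorname{Law}(B_\phi+\Sigma G)\big)\le\tau\Big\}.\tag{4}$$
The supremum is over integrable $(\Sigma,B_1,\dots,B_K)$ independent of $G$, where $\Sigma\ge0$ is a scalar. For orthogonal matrices $O_\phi$, let $\mathbf P^O$ be the bank obtained by applying $O_\phi$ to $P_\phi$. This operation leaves $\Gamma$ unchanged.

**Theorem 1** (Exact limit)**.** *Suppose $\mathbb E\|\Delta_\phi\|^2\le1$ for every $\phi$.*

*(a) For all $\tau\ge0$ and $\ell\ge1$, in every orientation,*
$$R_\ell(\mathbf P^O,\tau)\ge\Big(1-\frac{1+\sqrt{2\log(\ell+1)}}{\sqrt p}\Big)\Gamma(\tau).$$

*(b) For $\tau,\eta\in(0,1]$ there is $N_0$, depending only on $\tau$ and $\eta$, with the following property. If $K,\ell,p\ge N_0$ and the $O_\phi$ are independent and Haar distributed, then with probability at least $1-e^{-Kp}$,*
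$$R_\ell(\mathbf P^O,\tau)\le\Gamma(\tau)+\eta .$$

The rotations are public, so the scenario may depend on them. No smoothness, symmetry, or product structure is assumed.

For a law $g$ on $\mathbb R$, let
$$\sigma_*(g)=\sup\{\sigma\ge0:\ g=\nu*\mathcal N(0,\sigma^2)\text{ for some law }\nu\}.$$

**Corollary 1** (Gaussian factor)**.** *Let $P_\phi=g^{\otimes p}$, where $g$ has second moment at most one. For every $\eta>0$ there are $\tau_0>0$ and $N_0$, depending on $g$ and $\eta$, such that*
$$|R_\ell(\mathbf P^O,\tau)-\sigma_*(g)|\le\eta$$
*with probability at least $1-e^{-Kp}$ over independent Haar rotations, whenever $\tau\le\tau_0$, $K,\ell\ge N_0$, and $p\ge N_0\log(\ell+1)$.*

In this regime, shared Gaussian shifts account for the entire irreducible error. Appendix A gives the proofs.

### 4.2 AMBIGUITY THAT SMOOTH SHAPES CANNOT REMOVE

Call a law *$L$-smooth* if it has a density $e^{-V}$ with $V\in C^2(\mathbb R^p)$ and $-LI\preceq\nabla^2V\preceq LI$. Such a law may be skewed, multimodal, or heavy-tailed. A bank is $L$-smooth if all its laws are.

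**Theorem 2** (Hidden Gaussian cloud)**.** *Let $P$ be $L$-smooth and $N\ge1$. There are random vectors $B,Z_1,\dots,Z_N$ such that*
$$Z_1,\dots,Z_N\ \text{ are iid }\ \mathcal N\Big(0,\frac{I}{20L\sqrt N}\Big),\qquad B+Z_j\sim P\ \text{ for every }j.\tag{5}$$

Here $B$ depends on the cloud $(Z_j)$, and $P$ need not have any Gaussian convolution factor. The law of the cloud depends on $P$ only through $L$. All views in a smooth bank can therefore share one cloud and one hidden index $j$, however many views there are.

### 4.3 VIEWS, LIST SIZE, AND ATTACK STRENGTH

Set
$$\boxed{\,r(m,\tau)=L^{-1/2}m^{-1/4}+(\tau/L)^{1/3}+\tau\,}\tag{6}$$

**Theorem 3** (Optimal rates for smooth banks)**.** *Let $K,p\ge1$, $1\le\ell\le2^p$, and $m=\min\{K,\ell,p\}$.*

*(a) Every $L$-smooth bank satisfies, for all $\tau\ge0$,*
$$R_\ell(\mathbf P,\tau)\ge c\,r\big(\min\{K,\ell,p\log3K\},\tau\big).$$

*(b) There is a bank with $\frac L{192}I\preceq\nabla^2V_\phi\preceq LI$ such that, for all $\tau\ge0$,*
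$$R_\ell(\mathbf P,\tau)\le C\log^3(2m)\,r(m,\tau).$$
*One rule achieves this bound without knowing $\tau$.*

For $\ell=1$ and $\tau=0$, part (a) gives order $L^{-1/2}$ for every $K$ and $p$. The standard arguments give less. A Cramér–Rao bound with independent views yields $(LK)^{-1/2}$, and testing two fixed targets yields $(Lp)^{-1/2}$.

Part (b) also shows that the variance in Theorem 2 is optimal up to powers of $\log N$ among dimension-free bounds, since a larger variance would strengthen part (a). Appendices B and C give the proofs.

## 5 CONSEQUENCES

### 5.1 THE VALUE OF SHAPE

An $L$-smooth Gaussian bank has covariances at least $I/L$. Its views can share an independent $\mathcal N(0,I/L)$ summand, so Lemma 1 and Eq. (12) below give error at least $cL^{-1/2}$ for all $K$ and all $\ell\le2^p$. The bank in Theorem 3(b) reaches any fixed fraction of that error with a bounded number of views and candidates, once $p$ is large and $\tau$ is small. Shape can thus reduce the required list size from exponential in $p$ to constant.

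Familiar shapes show the same effect. A logistic law is smooth, and it has $\sigma_*=0$ because its characteristic function decays only exponentially. For randomly rotated logistic views, Theorem 3(a) bounds the error of every single estimate away from zero. Corollary 1 makes the error of a constant-size list arbitrarily small for large $K,p$ and small $\tau$.

### 5.2 THE COST OF AN ATTACK

For smooth banks and $\tau\le L^{-1/2}$, an attack of size $\tau$ forces error of order $(\tau/L)^{1/3}$, which is much larger than $\tau$ when $\tau$ is small. The attacker does not pay for the shared shift itself. It pays only to erase the fine shape that would reveal that shift.

### 5.3 THE WORTH OF ADDITIONAL VIEWS

Averaging $K$ independent $\mathcal N(0,I/L)$ views gives error of order $(LK)^{-1/2}$. By Theorem 3, $K$ arbitrarily dependent smooth views are worth at most about $\sqrt K$ such views. Up to logarithms, this is attained when $\ell,p\ge K$, and attaining it requires about $K$ candidates.

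**One independent view resolves the list.** Suppose we also observe an unattacked $a_0=y+\sigma_0G$, with $G$ independent of everything else. Let $\hat v$ and $v^*$ be the candidates nearest to $a_0$ and $y$, respectively. Then
$$|\hat v-y|^2-|v^*-y|^2\le2\sigma_0\langle G,\hat v-v^*\rangle\le2\sigma_0\Lambda\,(|\hat v-y|+|v^*-y|),$$
where $\Lambda$ is the maximum of zero and at most $\ell-1$ standard normal variables. Hence
$$\mathbb E\|\hat v-y\|\le\mathbb E\operatorname{dist}(y,\mathcal L)+2\sigma_0\sqrt{2\log(\ell)/p}.$$

## 6 CONCLUSION

For randomly oriented views in high dimension, consensus with a short list removes everything except a concealed Gaussian shift. For smooth views, a single estimate has an error floor that no bank size removes. The best list error follows a fourth-root law in views and list size and a cube-root law in small attack budgets.

These results are information-theoretic. They assume exact calibration, constrain attacks in output space, and use searches that take exponential time in $p$. The gains need many coordinates and diverse shapes, and we do not claim that existing transformation banks supply them. Efficient rules, the remaining logarithms, and an analogue of Theorem 2 for nonsmooth log-concave laws are open.

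## AI USE STATEMENT

This paper, including its proofs, was written by an AI model.

## REPRODUCIBILITY STATEMENT

There are no experiments. Appendices A–C contain all proofs and state the external results they use.

## A PROOF OF THE EXACT LIMIT

Throughout the appendices, write $D=\operatorname{avg}_\phi\|\Delta_\phi\|$ and $T=\operatorname{avg}_\phi\|t_\phi\|$.

### A.1 SHARED SHIFTS

**Lemma 1.** *Let a scenario be defined jointly with a vector $Z$ and a variable $\mathcal B$ that determines vectors $B_1,\dots,B_K$. Suppose that, on an event $E$, $\Delta_\phi+t_\phi=B_\phi+Z$ for all $\phi$. Then for every integrable $\Psi\ge0$,*
$$R_\ell(\mathbf P,\tau)\ge\inf_{\mathcal M}\mathbb E\big[\mathbf 1_E\min\{\operatorname{dist}(Z,\mathcal M),\Psi\}\big],$$
*where $\mathcal M$ ranges over $\mathcal B$-measurable lists of at most $\ell$ points.*

*Proof.* Average the error of a rule $\mathcal L$ over $y$ with density $f(y)\propto e^{-\kappa\|y\|}$. Substitute $y'=y+Z$ and use $f(y'-Z)\ge e^{-\kappa\|Z\|}f(y')$. On $E$, the error is the distance from $Z$ to $y'-\mathcal L((y'+B_\phi)_\phi)$. For fixed $y'$, this list is $\mathcal B$-measurable. The averaged error is thus at least the stated infimum minus $\mathbb E[\Psi(1-e^{-\kappa\|Z\|})]$. Let $\kappa\to0$. □

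*Proof of Theorem 1(a).* Since $\Gamma$ is invariant, we may take $O_\phi=I$. Let $(\Sigma,B)$ be feasible in Eq. (4). Couple each $\Delta_\phi\sim P_\phi$ optimally with $B_\phi+\Sigma G$ and set $t_\phi=B_\phi+\Sigma G-\Delta_\phi$. Apply Lemma 1 with $Z=\Sigma G$, $\mathcal B=(\Sigma,B)$, and $\Psi=\|Z\|$. This choice of $\Psi$ adds the origin to the list.

For fixed $x$, the variable $\|G-x\|$ is subgaussian with variance proxy $1/p$. By symmetry and convexity, its mean is at least $\mathbb E\|G\|\ge1-p^{-1/2}$. Its minimum over $\ell+1$ points therefore has mean at least $1-p^{-1/2}-\sqrt{2\log(\ell+1)/p}$. Condition on $\mathcal B$, multiply by $\Sigma$, and take expectations. □

### A.2 CALIBRATED POTENTIALS

**Lemma 2.** *Under the moment assumption of Theorem 1, for $\tau\in(0,1]$ there are $\lambda\in[1,3/\tau]$ and $\lambda$-Lipschitz functions $u_\phi$ such that*
$$\operatorname{avg}_\phi\int u_\phi\,dP_\phi=\Gamma(\tau)-\lambda\tau,\qquad
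\operatorname{avg}_\phi\mathbb E\,u_\phi(b_\phi+\sigma G)\ge\sigma\tag{7}$$
*for all $\sigma\ge0$ and $b_1,\dots,b_K\in\mathbb R^p$.*

*Proof.* Mixing feasible laws shows that $\Gamma$ is concave. Taking $B_\phi\sim P_\phi$ and $\Sigma=w$ gives $\Gamma(w)\ge w$. Since
$$\mathbb E\|b+\sigma G\|\ge\sigma\,\mathbb E\|G\|\ge\sigma\sqrt{2/\pi},\tag{8}$$
we also have $\Gamma(w)\le\frac32(1+w)$. Choose a supergradient $\lambda$ at $\tau$, so that $\Gamma(w)-\lambda w\le\Gamma(\tau)-\lambda\tau$ for all $w\ge0$. Letting $w\to\infty$ gives $\lambda\ge1$, and $w=0$ gives $\lambda\le3/\tau$.

The tuples $u$ of $\lambda$-Lipschitz functions vanishing at zero form a compact convex set under locally uniform convergence. For a finitely supported law $\pi$ of $(\Sigma,B)$, put
$$\Phi(\pi,u)=\mathbb E\Sigma+\operatorname{avg}_\phi\Big[\int u_\phi\,dP_\phi-\mathbb E\,u_\phi(B_\phi+\Sigma G)\Big].$$
This is affine in each argument and continuous in $u$. Fan's (1953) minimax theorem gives $\min_u\sup_\pi\Phi=\sup_\pi\min_u\Phi$.

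By Kantorovich–Rubinstein duality, $\min_u\Phi=\mathbb E\Sigma-\lambda w$, where $w$ is the average distance in Eq. (4). This is at most $\Gamma(\tau)-\lambda\tau$. Take a minimizing $u$ and add a constant to obtain the equality in Eq. (7). Point masses $\pi$ then give the inequality. □

### A.3 RANDOM ORIENTATIONS

Set $\rho=4/\eta^2$. Let $\mathcal V$ be an $(\eta/\lambda)$-net of $\{v:\|v\|\le\rho\}$. Let $\mathcal X$ be an $(\eta/\lambda)$-net of the radius-$\rho$ ball in $(\mathbb R^p)^K$ for the norm $\operatorname{avg}_\phi\|x_\phi\|$. With $q=1+2\lambda\rho/\eta$, we can take $|\mathcal V|\le q^p$ and $|\mathcal X|\le q^{Kp}$. Define
$$U_x(v)=\operatorname{avg}_\phi u_\phi(x_\phi-O_\phi^\top v).$$

**Lemma 3.** *There is $N=N(\tau,\eta)$ such that the following holds with probability at least $1-e^{-Kp}$, provided $K\ge N$ and $4\lambda\rho\sqrt{N/p}\le\eta$. For all $x\in\mathcal X$ and $v_1,\dots,v_N\in\mathcal V$,*
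$$\frac1N\sum_{i=1}^N\big[\sigma_i-U_x(v_i)\big]\le2\eta,\qquad
\sigma_i=\operatorname{dist}\big(v_i,\operatorname{span}(v_1,\dots,v_{i-1})\big).\tag{9}$$

*Proof.* Fix $x$ and the sequence. At step $i$, reveal $O_\phi^\top v_i$ for all $\phi$. Given the past,
$$x_\phi-O_\phi^\top v_i=b_\phi+\sigma_i\sqrt p\,\theta_\phi .$$
Here $b_\phi$ is known, and the $\theta_\phi$ are independent and uniform on Euclidean unit spheres of subspaces of codimension less than $N\le p/2$.

Represent $\theta_\phi$ as $\Pi G/|\Pi G|$, where $\Pi$ projects onto its subspace. Then
$$\mathbb E|\sqrt p\,\theta_\phi-G|\le\mathbb E\big|\sqrt p-|G|\big|+2\,\mathbb E|G-\Pi G|\le\sqrt2+2\sqrt N\le4\sqrt N .$$
By Eq. (7) and $\sigma_i\le\rho$, the conditional mean of $U_x(v_i)$ is at least $\sigma_i-4\lambda\rho\sqrt{N/p}\ge\sigma_i-\eta$.

Each summand of $U_x(v_i)$ is $\lambda\rho$-Lipschitz in $\theta_\phi$ for the Euclidean metric. By concentration on the sphere, $U_x(v_i)$ is conditionally subgaussian with variance proxy $C\lambda^2\rho^2/(Kp)$. Multiplying the $N$ conditional moment generating functions shows that Eq. (9) fails with probability at most
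$$\exp\big(-cKNp\,\eta^2/(\lambda\rho)^2\big).$$
There are at most $q^{2Kp}$ choices of $x$ and the sequence. It suffices that $cN\eta^2/(\lambda\rho)^2\ge1+2\log q$. Since $\lambda\le3/\tau$, such an $N$ can be chosen from $\tau$ and $\eta$ alone. □

### A.4 PROOF OF THEOREM 1(b)

Fix rotations satisfying Lemma 3. If $\operatorname{avg}_\phi\|a_\phi-\bar a\|>\rho$, return $\{\bar a\}$. Otherwise let $x\in\mathcal X$ be nearest to $(O_\phi^\top(a_\phi-\bar a))_\phi$. Starting from $H_0=\{0\}$, choose $v_i\in\mathcal V$ to maximize
$$\operatorname{dist}(v,H_{i-1})-U_x(v),$$
and set $H_i=\operatorname{span}(v_1,\dots,v_i)$. Return $\bar a$ together with the translate by $\bar a$ of an $\eta$-net of the radius-$\rho$ ball in $H_N$. The list has at most $1+(1+2\rho/\eta)^N$ points.

For every $v\in\mathcal V$ and every $i$, the greedy choice gives $\operatorname{dist}(v,H_N)-U_x(v)\le\sigma_i-U_x(v_i)$. Averaging over $i$ and using Eq. (9),
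$$\operatorname{dist}(v,H_N)\le U_x(v)+2\eta .$$

Put $U_0=\operatorname{avg}_\phi u_\phi(O_\phi^\top\Delta_\phi)$. By Eq. (7), $U_0\ge0$ and $\mathbb EU_0=\Gamma(\tau)-\lambda\tau$ in every scenario.

If $D+T\le\rho/2$, then $\|y-\bar a\|\le\rho$ and $\operatorname{avg}_\phi\|a_\phi-\bar a\|\le\rho$. The point $v\in\mathcal V$ nearest to $y-\bar a$ satisfies $U_x(v)\le U_0+\lambda T+2\eta$. The error is therefore at most $U_0+\lambda T+6\eta$. In all cases the error is at most $\|y-\bar a\|\le D+T$. As $\lambda\ge1$,
$$\operatorname{dist}(y,\mathcal L)\le U_0+\lambda T+6\eta+D\,\mathbf 1\{D+T>\rho/2\}.$$
Since $\mathbb ED^2\le1$ and $\mathbb E(D+T)\le2$, the last term has mean at most $\sqrt{4/\rho}=\eta$. The expected error is at most $\Gamma(\tau)+7\eta$. Replace $\eta$ by $\eta/7$. □

### A.5 PROOF OF COROLLARY 1

The definitions give $\Gamma(0)\ge\sigma_*(g)$. For the reverse bound, fix $\sigma>\sigma_*(g)$.

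The laws $\nu*\mathcal N(0,\sigma^2)$ form a convex set that excludes $g$. This set is weakly closed, because tightness of the convolutions implies tightness of the factors $\nu$. Separation gives a bounded 1-Lipschitz $\psi:\mathbb R\to\mathbb R$ and $\delta>0$ with
$$\mathbb E\psi(b+\sigma G_1)\le\int\psi\,dg-\delta\quad\text{for all }b\in\mathbb R.$$
Averaging over $b$ extends this to every larger $\sigma$.

The function $u(x)=|p^{-1}\sum_j\psi(x_j)-\int\psi\,dg|$ is 1-Lipschitz and has mean at most $p^{-1/2}$ under $g^{\otimes p}$. Its mean at $b+\sigma'G$ is at least $\delta$ whenever $\sigma'\ge\sigma$. Every feasible $(\Sigma,B)$ in Eq. (4) therefore satisfies
$$\delta\Pr(\Sigma\ge\sigma)\le\tau+p^{-1/2}.$$
Using Eq. (8), the optimal couplings, and Cauchy–Schwarz,
$$\sqrt{2/\pi}\;\mathbb E[\Sigma\mathbf 1\{\Sigma\ge\sigma\}]\le\tau+\Pr(\Sigma\ge\sigma)^{1/2}.$$
Thus $\Gamma(\tau)\le\sigma+o(1)$ as $\tau\to0$ and $p\to\infty$, uniformly in $K$. Apply Theorem 1(a) at budget zero and Theorem 1(b) at a small $\tau_0$. Monotonicity of $R_\ell$ in $\tau$ completes the proof. □

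## B LOWER BOUNDS FOR SMOOTH BANKS

### B.1 PROOF OF THEOREM 2

For $s>L$, let $\mu_s(\theta)$ and $A_s(\theta)$ be the mean and covariance of the law with density proportional to $e^{\langle\theta,x\rangle-s|x|^2/2-V(x)}$. Both are smooth in $(s,\theta)$, and $\nabla_\theta\mu_s=A_s$. The Cramér–Rao inequality and the Brascamp–Lieb (1976) variance inequality give
$$(s+L)^{-1}I\preceq A_s(\theta)\preceq(s-L)^{-1}I.\tag{10}$$

We use the following standard description of stochastic localization (Eldan, 2013; El Alaoui & Montanari, 2022). Let $\theta_{s_0}=s_0X+\sqrt{s_0}\,G$ with $X\sim P$ independent of $G$. For $s\ge s_0$, let
$$d\theta_s=\mu_s(\theta_s)\,ds+dW_s,$$
where $W$ is a Brownian motion independent of $\theta_{s_0}$. Then $d\mu_s(\theta_s)=A_s(\theta_s)\,dW_s$, and $\mu_s(\theta_s)$ converges almost surely to a vector with law $P$. No moment assumption is needed when $s_0>L$, since one may condition on $\theta_{s_0}$.

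Set $s_0=5L\sqrt N$. We run $N$ such processes $\theta^1,\dots,\theta^N$ from the same $\theta_{s_0}$. Write
$$A^j=A_s(\theta^j_s),\qquad M_j=(sA^j)^2-I.$$
For $s\ge s_0$, Eq. (10) gives $\|M_j\|_{\rm op}\le3L/s\le3/(5\sqrt N)$. Hence $\sum_kM_k^2\preceq\frac9{25}I$, and
$$Q=\Big(\tfrac34I-\sum_{k=1}^NM_k^2\Big)^{1/2}$$
is a smooth, bounded function of time and the state.

Let $\beta^0,\dots,\beta^N$ be independent Brownian motions in $\mathbb R^p$, independent of $\theta_{s_0}$. Drive $\theta^j$ by
$$dW^j=(sA^j)^{-1}\Big[Q\,d\beta^0+\sum_{k=1}^NM_k\,d\beta^k+\tfrac12\,d\beta^j\Big].\tag{11}$$
The system has locally Lipschitz coefficients, bounded diffusion, and globally Lipschitz drift. It therefore has a unique global solution.

The bracketed term in Eq. (11) has covariance rate
$$Q^2+\sum_kM_k^2+M_j+\tfrac14I=I+M_j=(sA^j)^2 .$$
By Lévy's characterization, each $W^j$ is a standard Brownian motion in the joint filtration. Each $\theta^j$ is thus a localization process for $P$, and
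$$X_j=\mu_{s_0}(\theta_{s_0})+\int_{s_0}^\infty A^j\,dW^j\sim P.$$
By Eq. (11), $X_j=B+Z_j$, where
$$B=\mu_{s_0}(\theta_{s_0})+\int_{s_0}^\infty\frac{Q\,d\beta^0+\sum_kM_k\,d\beta^k}{s},\qquad
Z_j=\int_{s_0}^\infty\frac{d\beta^j}{2s}.$$
The integrals converge because their integrands are $O(1/s)$. The $Z_j$ are independent Gaussians with covariance $I/(4s_0)$, as required. □

### B.2 THE LIST-SIZE TERM

We now prove Theorem 3(a), using one scenario for each term. Lemma 1 with a constant $\Psi=d$ gives $R_\ell\ge d/3$ whenever every $\mathcal B$-measurable list satisfies
$$\Pr\big(E,\ \operatorname{dist}(Z,\mathcal M)>d\big)\ge1/3.$$
Unless specified otherwise, $E$ is the whole space.

For $Z\sim\mathcal N(0,hI)$, bounding the density by its maximum gives $\Pr(\|Z-x\|\le d)\le(d\sqrt{e/h})^p$. Consequently, a list of $\ell\le2^p$ points independent of $Z$ satisfies
$$\Pr\big(\operatorname{dist}(Z,\mathcal M)\le\sqrt h/25\big)\le e^{-2p}.\tag{12}$$

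Take $N=4\ell\le8^p$ and $h=1/(20L\sqrt N)$. Draw one cloud $Z_1,\dots,Z_N$. Draw each $B_\phi$ from its conditional law given the cloud in Theorem 2, applied to $P_\phi$. Choose an independent uniform index $\iota$, and set
$$\Delta_\phi=B_\phi+Z_\iota,\qquad t_\phi=0,\qquad Z=Z_\iota .$$
This is a scenario. Let $\mathcal B$ consist of the cloud and all the $B_\phi$.

Put $d=\sqrt h/80$. The probability that another cloud point lies within $2d$ of $Z_\iota$ is at most $N(\sqrt{2e}/80)^p\le1/4$. A list can come within $d$ of at most $\ell$ cloud points that have no such neighbor. Since $\iota$ is independent of $\mathcal B$, the list comes within $d$ of $Z$ with probability at most $1/4+\ell/N=1/2$. Hence $R_\ell\ge cL^{-1/2}\ell^{-1/4}$.

### B.3 THE NUMBER OF VIEWS

Let $Z(s)$ and $W_1(s),\dots,W_K(s)$ be independent standard Brownian motions. From independent initial points $B_\phi(0)=\tilde B_\phi(0)\sim P_\phi$, solve
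$$dB_\phi=-\nabla V_\phi(B_\phi+Z)\,ds+dW_\phi,\qquad
d\tilde B_\phi=-\nabla V_\phi(\tilde B_\phi)\,ds+dW_\phi .\tag{13}$$
The process $B_\phi+Z$ is driven by $Z+W_\phi$, which is $\sqrt2$ times a Brownian motion. It is therefore the stationary Langevin diffusion for $P_\phi$. For every $h>0$,
$$\Delta_\phi=B_\phi(h)+Z(h)\sim P_\phi .$$
The processes $\tilde B_\phi$ are independent of $Z$.

Let $\mathsf P_\phi^z$ be the law of $B_\phi$ on $[0,h]$ given $Z=z$, and let $\mathsf Q_\phi$ be the law of $\tilde B_\phi$. Their drifts differ by at most $L|z(s)|$ in Euclidean norm. Put
$$e(z)=L^2\int_0^h|z(s)|^2ds,\qquad \mathbb E\,e(Z)=L^2h^2p/2 .$$
Girsanov's theorem gives $\operatorname{KL}(\mathsf P_\phi^z\,\|\,\mathsf Q_\phi)\le e(z)/2$. The views are conditionally independent given $Z$, so
$$\operatorname{KL}\big(\operatorname{Law}(Z,B)\,\|\,\operatorname{Law}(Z,\tilde B)\big)\le KL^2h^2p/4 .$$

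Choose $h=1/(L\sqrt K)$ and no attack. Let $\alpha$ be the probability that a list computed from $B$ comes within $\sqrt h/25$ of $Z(h)$. Data processing and Eq. (12) give $2p\alpha\le p/4+\log2$, so $\alpha\le1/2$. Hence $R_\ell\ge cL^{-1/2}K^{-1/4}$.

### B.4 THE DIMENSION TERM

Use Eq. (13) with $h=1/(14L\sqrt{p\log3K})$. By Markov's inequality, $e(Z)\le e_0:=1/(24\log3K)$ with probability at least $15/16$.

Fix such a path $z$, and let $\Lambda_\phi=d\mathsf Q_\phi/d\mathsf P^z_\phi$. Under $\mathsf Q_\phi$, Girsanov's formula gives $\log\Lambda_\phi=Y_h+\frac12\langle Y\rangle_h$ for a continuous martingale $Y$ with $\langle Y\rangle_h\le e_0$. Therefore
$$\mathsf Q_\phi(\Lambda_\phi>2)\le\Pr(Y_h>1/2)\le e^{-1/(8e_0)}\le1/(16K).$$
With probability at least $7/8$, then, $\Lambda_\phi(\tilde B_\phi)\le2$ for all $\phi$.

Now recouple the $B_\phi$. Toss one independent fair coin. On heads, set $B_\phi=\tilde B_\phi$ whenever $\Lambda_\phi(\tilde B_\phi)\le2$. Given $Z=z$, this assigns the measure
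$$\tfrac12\mathbf 1\{\Lambda_\phi\le2\}\,\mathsf Q_\phi\le\mathsf P_\phi^z .$$
In the remaining cases, draw $B_\phi$ from the normalized difference of these two measures. The conditional law of $B_\phi$ is still $\mathsf P_\phi^z$, so $\Delta_\phi=B_\phi(h)+Z(h)\sim P_\phi$.

Let $E$ be the event that the coin shows heads and $\Lambda_\phi(\tilde B_\phi)\le2$ for all $\phi$. Take $\mathcal B=\tilde B$. By Eq. (12),
$$\Pr\big(E,\ \operatorname{dist}(Z(h),\mathcal M)>\sqrt h/25\big)\ge\tfrac12\big(\tfrac78-e^{-2}\big)>\tfrac13 .$$
Hence $R_\ell\ge cL^{-1/2}(p\log3K)^{-1/4}$.

### B.5 THE ATTACK TERMS

Return to the coupling in Eq. (13), and let $t_\phi=\tilde B_\phi(h)-B_\phi(h)$. For $Lh\le1$, Grönwall's inequality gives
$$\mathbb E\|t_\phi\|\le Le^{Lh}\int_0^h\mathbb E\|Z(s)\|\,ds\le2Lh^{3/2}.$$
Thus $h=\min\{1/L,(\tau/2L)^{2/3}\}$ respects the budget. Now $\Delta_\phi+t_\phi=\tilde B_\phi(h)+Z(h)$ with $\tilde B$ independent of $Z$. Equation (12) gives $R_\ell\ge c\sqrt h$.

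The attack $t_\phi=\tau G$, with $G$ independent of the clean shifts, similarly gives $R_\ell\ge c\tau$. If $h=1/L$, then $\tau\ge(\tau/L)^{1/3}$, so $R_\ell\ge c(\tau/L)^{1/3}$ in either case. Taking the largest of the bounds in Appendices B.2–B.5 proves Theorem 3(a). □

## C A NEARLY OPTIMAL SMOOTH BANK

### C.1 DIRECTIONS WITH FEW COMMON PEAKS

**Lemma 4.** *For every $b\ge1$ there are $p\times p$ matrices $F_1,\dots,F_K$, with singular values in $[1/4,2]$ and rows $f_{\phi j}$, having the following property. For all $N\ge1$ and $d>0$, any $v_1,\dots,v_N$ with $\|v_n\|\le b$ and pairwise distances at least $d$ satisfy*
$$\frac1{Kp}\sum_{\phi,j}\Big|\frac1N\sum_{n=1}^Ne^{\mathrm i\langle f_{\phi j},v_n\rangle}\Big|
\le N^{-1/2}+e^{-d^2/64}+e^{-p/2}+C\sqrt{\frac{\log(3bK)}K}.\tag{14}$$

*Proof.* Start with $F_\phi=I+H_\phi/4$, where all entries of the $H_\phi$ are independent $\mathcal N(0,1/p)$. The rows are independent, and $|\mathbb Ee^{\mathrm i\langle f_{\phi j},v\rangle}|=e^{-\|v\|^2/32}$. Expanding the square shows that each summand in Eq. (14) has mean at most $N^{-1/2}+e^{-d^2/64}$.

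Let $\mathcal Z$ be the convex hull of the functions $f\mapsto e^{\mathrm i\langle f,v\rangle}$ with $\|v\|\le b$. Set
$$\Xi=\sup_{z\in\mathcal Z}\frac1{Kp}\sum_{\phi,j}\big(|z(f_{\phi j})|-\mathbb E|z(f_{\phi j})|\big).$$
For independent signs $\varepsilon_n,\varepsilon_n'$, the vector contraction inequality (Maurer, 2016) gives
$$\mathbb E\sup_z\sum_n\varepsilon_n|z_n|\le\sqrt2\,\mathbb E\sup_z\sum_n(\varepsilon_n\operatorname{Re}z_n+\varepsilon_n'\operatorname{Im}z_n).$$
The sum on the right is linear in $z$, so the convex hull can be dropped. After symmetrization,
$$\mathbb E\,\Xi\le\frac{2\sqrt2}{Kp}\,\mathbb E\sup_{\|v\|\le b}\sum_{\phi,j}\big(\varepsilon_{\phi j}\cos\langle f_{\phi j},v\rangle+\varepsilon'_{\phi j}\sin\langle f_{\phi j},v\rangle\big).$$

Take a $K^{-1/2}$-net of size at most $(3bK)^p$. Each sum is subgaussian with variance proxy $Kp$, so the expected maximum over the net is at most $p\sqrt{2K\log(3bK)}$. Moving to the net changes a sum by at most $\sqrt2\,pK^{-1/2}\sum_\phi\|F_\phi\|_{\rm op}$.

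We have $\mathbb E\|H_\phi\|_{\rm op}\le2$ and $\Pr(\|H_\phi\|_{\rm op}>3)\le e^{-p/2}$ (Davidson & Szarek, 2001). The first bound gives $\mathbb E\,\Xi\le C\sqrt{\log(3bK)/K}$.

Finally, replace $F_\phi$ by $I$ whenever $\|H_\phi\|_{\rm op}>3$. This enforces the singular-value bounds and changes the left side of Eq. (14) by at most the fraction of replaced matrices. Choose a realization in which $\Xi$ plus this fraction is at most its mean. □

### C.2 THE BANK AND THE RULE

By scaling, assume $L=6$. Let $C_0$ be a large universal constant, and let $J\ge1$ be the largest integer with
$$C_0\,16^J\log^3(2m)\le m.\tag{15}$$
If there is none, then $\log^3(2m)\,m^{-1/4}\ge c$. In that case the standard Gaussian bank and the rule $\{\bar a\}$, whose error is at most $1+\tau$, suffice.

Otherwise put $\epsilon_k=4^{-k}/(16J)$ and
$$w(x)=2\sum_{k=1}^J\epsilon_k\cos(2^kx),\qquad g(x)\propto e^{-x^2/2}(1+w(x)).$$
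Then $|w|\le1/24$ and $|w'|,|w''|\le1/8$, so $-(\log g)''\in[1/2,3/2]$. In particular, $g$ is centered with variance at most $2$.

Under a standard Gaussian, a cosine or a product of two cosines has nonnegative mean, and a squared cosine has mean at least $1/2$. Hence
$$\int\cos(2^kx)\,g(x)\,dx\ge\tfrac{24}{25}\epsilon_k\ge\tfrac34\epsilon_k .\tag{16}$$

Take the matrices from Lemma 4 with $b=4^J$. Let $P_\phi$ be the law of $F_\phi^{-1}\xi$ with $\xi\sim g^{\otimes p}$. Then $\frac1{32}I\preceq\nabla^2V_\phi\preceq6I$ and $\mathbb ED^2\le32$.

For $1\le k\le J$, define the agreement and resolution
$$S_k(v)=\frac1{Kp}\sum_{\phi,j}\cos\big(2^k\langle f_{\phi j},a_\phi-v\rangle\big),\qquad d_k=23\sqrt J\,2^{-k}.$$
The rule returns $\bar a$ and, for each $k$, a maximal $d_k$-separated subset of
$$\{v:\ \|v-\bar a\|\le2^J,\ S_k(v)\ge\epsilon_k/4\},$$
chosen greedily in lexicographic order.

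**List size.** Suppose level $k$ returns $v_1,\dots,v_N$. Their average agreement is at most the left side of Eq. (14), evaluated at the points $2^k(v_n-\bar a)$. Thus
$$\epsilon_J/4\le N^{-1/2}+e^{-8J}+e^{-p/2}+C\sqrt{\log(3\cdot4^JK)/K}.$$
Here $e^{-8J}\le\epsilon_J/32$. Since $K,p\ge m$ and $J\le\log(2m)$, Eq. (15) makes the last two terms sum to at most $\epsilon_J/16$ when $C_0$ is large. Therefore $N\le64/\epsilon_J^2$. The whole list has at most $1+2^{14}J^316^J\le m\le\ell$ points.

### C.3 PROOF OF THEOREM 3(b)

If $\tau>1/8$, the candidate $\bar a$ has expected error at most $6+\tau\le C\tau$. Assume from now on that $\tau\le1/8$.

Without an attack, each view's contribution to $S_k(y)$ is an average of $p$ independent cosines, with standard deviation at most $p^{-1/2}$. By the triangle inequality, the same bound holds for the average over views under any dependence. The attack changes $S_k(y)$ by at most $2^{k+1}T$. For $E_k=\{S_k(y)<\epsilon_k/4\}$, Eq. (16) and Markov's inequality give
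$$\Pr(E_k)\le32J\,4^k\big(p^{-1/2}+2^{k+1}\tau\big).\tag{17}$$

Let $J'$ be the largest integer in $[1,J]$ with $8^{J'}\tau\le1$, and set $d_0=M=2^{J'}$. If $\|y-\bar a\|\le M$, the error is at most $d_0$, and it is at most $d_k$ whenever $E_k$ does not occur. Considering the first $k$ for which $E_k$ occurs gives
$$\operatorname{dist}(y,\mathcal L)\le d_{J'}+\sum_{k=1}^{J'}d_{k-1}\mathbf 1_{E_k}+\|y-\bar a\|\,\mathbf 1\{\|y-\bar a\|>M\}.$$
Since $\|y-\bar a\|\le D+T$, the last term is at most $2T+4D^2/M$. By Eq. (17),
$$\mathbb E\operatorname{dist}(y,\mathcal L)\le CJ^{3/2}\big(M^{-1}+Mp^{-1/2}+M^2\tau\big)\le CJ^{3/2}/M,$$
where the last step uses $p\ge M^4$ and $M^3\tau\le1$.

Maximality of $J$ and $J'$ gives
$$M^{-1}\le C\log^{3/4}(2m)\,m^{-1/4}+2\tau^{1/3}.$$
The expected error is therefore at most $C\log^3(2m)\,r(m,\tau)$. The integer $J'$ enters only the analysis, so neither the bank nor the rule depends on $\tau$. □
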